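\documentclass[12pt,amsmath]{revtex4}
\usepackage{amssymb}

\newcommand\bB{{\bf B}}
\newcommand\bQ{{\bf Q}}
\newcommand\bO{{\bf O}}
\newcommand\bV{{\bf V}}
\newcommand\bu{{\bf u}}
\newcommand\bv{{\bf v}}
\newcommand\bw{{\bf w}}
\newcommand\bx{{\bf x}}
\newcommand\by{{\bf y}}
\newcommand\bk{{\bf k}}
\newcommand\bq{{\bf q}}
\newcommand\be{{\bf e}}
\newcommand\ba{{\bf a}}
\newcommand\cE{{\cal E}}
\newcommand\R{\mathbb{R}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{Universality of the Kazantsev spectrum and its breakdown
in isotropic renewing flows}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the mean energy spectrum of the kinematic dynamo in $\R^3$. The flow is
incompressible, smooth, bounded, non-rigid, statistically homogeneous, isotropic and
mirror-symmetric, and is renewed independently after a fixed time. It need not be
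Gaussian, and we do not linearize it. As the diffusivity vanishes, the growth rate
converges to the ideal growth rate in a negative Sobolev norm. Between the flow scale and
the resistive scale, the fastest growing spectrum becomes a power law, whose exponent is
fixed by this rate and by the generalized Lyapunov exponents. At small Kubo number,
provided the time-integrated velocity is not uniform, the generalized Lyapunov exponents
alone give the exact rate, and time-reversible flows have exactly the spectrum $k^{3/2}$.
In the $\delta$-correlated model, Kazantsev's rate is the limit for every realizable
non-helical correlator of finite energy and enstrophy. At large Kubo number universality
can fail: for a time-reversible flow of random vortices, the spectral exponent takes every
value in $(-1,3/2]$.
\end{abstract}

\maketitle

\section{Introduction}

A weak magnetic field in a conducting incompressible fluid obeys the induction equation
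\begin{equation}\label{ind}
\partial_t\bB+\bu\cdot\nabla\bB=\bB\cdot\nabla\bu+\kappa\Delta\bB ,
\qquad \nabla\cdot\bB=0,\quad \bx\in\R^3 .
\end{equation}
For a smooth Gaussian velocity that is $\delta$-correlated in time, the classical theory
\cite{Kaz,KA} makes two predictions for small $\kappa$. The mean energy grows at $3/8$ of
the rate it has in an ideal conductor. Between the scale of the flow and the resistive
scale, its spectrum is $k^{3/2}$.

For non-Gaussian flows with finite correlation time, one usually replaces the velocity by
its linear part near a fluid particle \cite{ZRMS,CFKV}. This leads to the isotropic system
$\partial_t\bQ={\bf A}\bQ$, whose generalized Lyapunov exponents (GLE) are studied by
Il'yn, Kopyev, Sirota and Zybin \cite{IKSZ}. In this approximation, Chertkov, Falkovich,
Kolokolov and Vergassola \cite{CFKV} derived Kazantsev's scaling for arbitrary
time-reversible statistics. Bhat and Subramanian \cite{BS} found that it survives the
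leading correction in the correlation time. The effects of irreversibility were computed in
\cite{Kop}.

However, the linear approximation is justified only for times of order $\ln(1/\kappa)$,
while the growth rate is defined by taking $t\to\infty$ first. A faster mode could live at
the scale of the flow. Schekochihin, Boldyrev and Kulsrud \cite[Sec.~3.4]{SBK} trace this
possibility back to Kazantsev and leave it open even for $\delta$-correlated flows. The
recent rigorous constructions of fast dynamos \cite{CSV,Rowan} concern a different
question, the existence of growth in specially designed flows.

In this paper we ask whether the GLE give the true growth rate and spectrum. For renewing
flows the answer is yes at short correlation time, and in general no at long correlation
time.

\subsection{Renewing flows and generalized Lyapunov exponents}

Let $\bv(t,\bx)$, $0\le t\le1$, be a measurable random solenoidal field. We assume that
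$\bv$ and each of its spatial derivatives are bounded by non-random constants, and that the
law of $\bv$ is invariant under translations and under $O(3)$. By a {\em renewing flow}
\cite{DMSR,GB} we always mean
$$
\bu(t,\bx)=\varepsilon\,\bv_n(t-n,\bx),\qquad n\le t<n+1 ,
$$
where $\bv_n$ are independent copies of such a field. The correlation time is the unit of
time, so $\varepsilon$ plays the role of the Kubo number. The flow is {\em reversible} if
$-\bv(1-t,\bx)$ has the same law as $\bv(t,\bx)$.

Let $X_t$ be the flow map, $\bQ_t=\nabla X_t(0)$ and $\bQ=\bQ_1$. The flow is
{\em non-rigid} if $\bQ$ is not almost surely orthogonal. Write the Iwasawa decomposition
$\bQ={\bf RDZ}$, with $\bf R$ orthogonal, ${\bf D}={\rm diag}(D_1,D_2,D_3)$ positive, and
$\bf Z$ upper triangular and unipotent. By isotropy and independence, the GLE are given by
a single step:
$$
w(\eta_1,\eta_2,\eta_3)=\ln\left\langle D_1^{\eta_1}D_2^{\eta_2}D_3^{\eta_3}\right\rangle .
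$$
(We use only this definition, and not the closed formula proposed in \cite{IKSZ}.)
For a non-rigid flow, $s\mapsto w(2,0,s)$ has a unique minimum point $s_*$, and $s_*=5/2$
in the reversible case (Lemma~\ref{lin}). The linear approximation predicts the spectrum
$k^{s_*-1}$ and the growth rate
$$
\gamma_*=\min_s w(2,0,s).
$$

\subsection{Results}

The mean energy spectrum at time $n$ is a measure $\cE_n(dk)$ on $[0,\infty)$. It satisfies
a closed equation $\cE_{n+1}=\cE_nT_\kappa$ with a positive kernel $T_\kappa$
(Section~\ref{sec-kernel}). For $\kappa>0$ the growth rate is
$$
\gamma_\kappa=\lim_{n\to\infty}\frac1n\ln\,\sup_{\|\bB(0)\|_{L^2}=1}
\left\langle\|\bB(n)\|^2_{L^2}\right\rangle ,
$$
where the supremum is over non-random solenoidal seeds. A {\em principal mode} is a
probability measure $\cE$ such that $\cE T_\kappa=e^{\gamma_\kappa}\cE$. For $\kappa=0$ we
define $\gamma_0$ by the same limit, with the Sobolev space $H^{-s_*/2}$ in place of $L^2$.

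\begin{theorem}\label{main}
Consider a non-rigid renewing flow.

(i) $\gamma_\kappa\to\gamma_0$ as $\kappa\to0$. The limit is continuous in $\varepsilon$,
and $0<\gamma_*\le\gamma_0\le w(2,0,0)$.

(ii) Principal modes exist for every $\kappa>0$. Let $s_0$ be the root of
$w(2,0,s)=\gamma_0$ in $[0,s_*]$. Suppose that $k_0\to\infty$ and $\kappa k_0^2\to0$ as
$\kappa\to0$. Then, for any choice of principal modes and all $0<a<b$,
\begin{equation}\label{power}
\frac{\cE([ak_0,bk_0])}{\cE([k_0,2k_0])}\ \longrightarrow\
\frac{\int_a^bk^{s_0-1}dk}{\int_1^2k^{s_0-1}dk}\ .
\end{equation}
\end{theorem}

Thus the two predictions of the linear approximation hold or fail together, according to
whether $\gamma_0=\gamma_*$. The next three theorems address this alternative.

\begin{theorem}\label{white}
Let the velocity be Gaussian and $\delta$-correlated in time, with the spatial covariance of
a homogeneous $O(3)$-isotropic solenoidal field $\bV$ such that
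$\langle|\bV|^2+|\nabla\bV|^2\rangle<\infty$. Put $\Gamma=\langle|\nabla\bV|^2\rangle/3$.
Then the top of the spectrum of Kazantsev's operator (\ref{kaz}) is at most $3\Gamma/8$ for
every $\kappa>0$, and tends to $3\Gamma/8$ as $\kappa\to0$.
\end{theorem}

\begin{theorem}\label{short}
Consider a renewing flow for which $\bV=\int_0^1\bv\,dt$ is not almost surely constant in
$\bx$. There is $\varepsilon_c>0$ such that, for $0<\varepsilon<\varepsilon_c$, the flow is
non-rigid, $\gamma_0=\gamma_*$ and $s_0=s_*$. If the flow is also reversible, the exponent
in (\ref{power}) is exactly $3/2$.
\end{theorem}

\begin{theorem}\label{long}
There is a reversible renewing flow, non-rigid for all $\varepsilon>0$, such that as
$\varepsilon\to\infty$
$$
\gamma_0=2\ln\varepsilon+O(1),\qquad
\gamma_*\le\ln\varepsilon+\ln\ln\varepsilon+O(1),\qquad
s_0=O(1/\ln\varepsilon).
$$
As $\varepsilon$ runs over $(0,\infty)$, its spectral exponent $s_0-1$ takes every value in
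$(-1,3/2]$.
\end{theorem}

Some of the ideas have precedents. The expectation that a weak norm of the ideal field gives
the limiting growth rate is the flux conjecture of Finn and Ott \cite{FO}. A similar
alternative between local and global control is known in the theory of passive scalar decay
\cite{HV}. Negative Sobolev norms were used for rough $\delta$-correlated flows in
\cite{BGM}. The amplification mechanism in Theorem~\ref{long} is that of Herzenberg's rotors
\cite{Herz}.

We begin with the linear velocity field. We then derive the equation for the spectrum and
pass to the limit $\kappa\to0$. Short and long correlation times are treated last. Two
technical steps are given in the appendices.

\section{Linear velocity field}

We shall use the following standard fact. If $G(\bx)$ is a bounded random field jointly
homogeneous with $\bv$, then
\begin{equation}\label{lum}
\langle G(X_1^{-1}(0))\rangle=\langle G(0)\rangle .
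\end{equation}
Indeed, take $\chi$ with $\int\chi=1$. Since $X_1$ preserves volume, the left side equals
$\int\langle\chi(X_1(\by))G(\by)\rangle d\by
=\int\langle\chi(\by+X_1(0))G(0)\rangle d\by$.

An ideal linear flow carries a wave with unit amplitude $\be_1$ and unit wave vector $\be_3$
to one with amplitude $|\bQ\be_1|=D_1$ and wave number $|\bQ^{-T}\be_3|=1/D_3$. So the
energy is redistributed in $y=\ln k$ by convolution with the compactly supported measure
$$
\mu(dy)=\left\langle|\bQ\be_1|^2\,;\ \ln|\bQ^{-T}\be_3|\in dy\right\rangle .
$$
We put
$$
\Phi(s)=\int e^{-sy}\mu(dy)=e^{w(2,0,s)},\qquad \Phi_*=\min_s\Phi(s).
$$

\begin{lemma}\label{lin}
For a non-rigid flow, the support of $\mu$ contains a neighborhood of $0$. The function
$\Phi$ is strictly convex, its minimum point $s_*$ lies in $[1,4]$, and $\Phi_*>1$. For a
reversible flow, $\Phi(s)=\Phi(5-s)$.
\end{lemma}

{\em Proof.} By isotropy, $\bQ$ may be replaced by $\bQ\bO$, with $\bO$ an independent
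uniform rotation. If $\bQ$ is not orthogonal, its extreme singular values satisfy
$\sigma_1>1>\sigma_3$, and $|\bQ^{-T}\bO\be_3|$ ranges over $[1/\sigma_1,1/\sigma_3]$. This
gives the claim on the support. It also shows that $\Phi$ is strictly convex and tends to
infinity as $s\to\pm\infty$.

Let $\rho=(1,0,-1)$, which is the vector $\eta_0$ of \cite{IKSZ}. Consider the spherical
function
$$
\varphi_\lambda(\bQ)=\int_{SO(3)}\prod_iD_i(\bQ\bO)^{\lambda_i-\rho_i}\,d\bO .
$$
By Harish-Chandra's theorem, it is invariant under permutations of the $\lambda_i$, and
$\varphi_\lambda(\bQ^{-1})=\varphi_{-\lambda}(\bQ)$ \cite[Ch.~IV, \S4]{Hel}; see
\cite{SIKZ} for related identities in random flows. It is also convex in $\lambda$, and is
unchanged when a constant is added to all $\lambda_i$. We have
$\Phi(s)=\langle\varphi_{(3,0,s-1)}(\bQ)\rangle$.

For $s\le1$, the vector $(3,0,0)$ is, up to such a constant, a convex combination of
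permutations of $(3,0,s-1)$. Hence $\Phi(s)\ge\Phi(1)$. In the same way
$\Phi(s)\ge\Phi(4)$ for $s\ge4$. So $s_*\in[1,4]$.

Permuting $\lambda=\rho$ gives $\langle D_{i+1}/D_i\rangle=1$. This ratio is not almost
surely constant, because suitable $\bO$ turn it into any ratio of two singular values. By
Jensen's inequality, the numbers $h_i=\langle\ln D_i\rangle$ satisfy $h_1>h_2>h_3$. Jensen's
inequality with $\lambda=(3,s-1,0)$ now gives
$$
\ln\Phi(s)\ge\frac{4-s}3(h_1-h_2)+\frac{s-1}3(h_2-h_3)>0,\qquad 1\le s\le4 .
$$

For a reversible flow, $X_1^{-1}$ has the law of $X_1$. By (\ref{lum}), $\bQ^{-1}$ then has
the law of $\bQ$. Adding $3$ to the entries of $-(3,0,s-1)$ gives $(0,3,4-s)$, and so
$\Phi(s)=\Phi(5-s)$. $\square$

\section{Equation for the spectrum}\label{sec-kernel}

\subsection{Transfer kernel}

Take a wave vector $\bk$ and a unit vector $\be\perp\bk$. At $t=1$, the solution of
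(\ref{ind}) with initial value $\be\,e^{i\bk\cdot\bx}$ has the form
$e^{i\bk\cdot\bx}{\bf b}(\bx)$, where $\bf b$ is a homogeneous random field. Let
$\sigma_\bk(d\bq)$ be its spectral measure, of total mass $\langle|{\bf b}|^2\rangle$. We
define
$$
T_\kappa f(k)=\int f(k')\,T_\kappa(k,dk')=\int f(|\bk+\bq|)\,\sigma_\bk(d\bq).
$$
The right side is a Hermitian form in $\be$, invariant under the group $O(2)$ of the plane
orthogonal to $\bk$. It is therefore independent of $\be$, and depends on $\bk$ only through
$k=|\bk|$. From now on $\be$ is real.

Let $U$ be the solution operator for one step. By homogeneity, averaged quadratic forms are
diagonal in $\bk$. Thus, as forms on solenoidal fields,
\begin{equation}\label{mult}
\langle U^*f(|\nabla|)U\rangle=(T_\kappa f)(|\nabla|).
\end{equation}
Since the steps are independent, $\cE_{n+1}=\cE_nT_\kappa$. Put
$$
\bar k=\max(1,k),\qquad\omega_s(k)=\bar k^{-s}.
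$$
Then $\Lambda_\kappa=e^{\gamma_\kappa}$ is the spectral radius of $T_\kappa$ in the norm
$\sup|f|$ when $\kappa>0$. When $\kappa=0$, it is the spectral radius in the norm
$\sup|f|/\omega_{s_*}$.

\subsection{Properties of the kernel}

Define $\mu_\theta$ as $\mu$, with the additional factor
$\exp(-2\theta\int_0^1|\bQ_t^{-T}\be_3|^2dt)$ inside the average. Then
\begin{equation}\label{damp}
e^{-C\theta}\mu\le\mu_\theta\le e^{-\theta/C}\mu .
\end{equation}
Unless stated otherwise, constants are uniform for $0\le\kappa\le1$ and for bounded
$\varepsilon$ and $s$.

\begin{lemma}\label{ker}
(a) For bounded continuous $f$, the function $T_\kappa f(k)$ is continuous in
$(k,\kappa,\varepsilon)$. We have $T_\kappa(0,\{0\})=1$, and
$\sup_{k<a}T_0(k,[0,a))\to1$ as $a\to0$. For $k>0$,
$$
T_\kappa(k,dk')=m(k)\,\delta_k(dk')+p(k,k')\,dk',
$$
where $m(k)$ and $p(k,\cdot)\in L^1$ depend continuously on $(k,\kappa,\varepsilon)$.

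(b) $T_\kappa\omega_s\le C\omega_s$ for every real $s$. If $\kappa>0$, then
$T_\kappa\omega_s\le C(s,s',\kappa)\,\omega_{s'}$ for all $s,s'$.

(c) Let $F\equiv1$, or let $F$ range over a bounded subset of $C_c^\infty(0,\infty)$. For
$k\ge1$,
\begin{eqnarray}
\int F(k'/k)\,T_\kappa(k,dk')&=&\int F(e^y)\,\mu_{\kappa k^2}(dy)+O(k^{-1}),\label{wkb1}\\
k^s\,T_\kappa\omega_s(k)&=&\int e^{-sy}\mu_{\kappa k^2}(dy)+O(k^{-1/2}).\label{wkb2}
\end{eqnarray}
Formula (\ref{wkb2}) remains true after a bounded change of $\omega_s$ on $[0,1]$.

(d) $T_01=\Phi(0)$, and $\int k'^2\,T_0(k,dk')\ge\Phi(-2)k^2$.
\end{lemma}

{\em Proof.} (a) By the maximum principle, ${\bf b}(0)$ depends continuously in mean square
on $(\bk,\be,\kappa,\varepsilon)$. So $\sigma_\bk$ is continuous in total variation, which
gives the first claim.

For $\bk=0$ we have $\partial_t{\bf b}=\nabla\times(\bu\times{\bf b})+\kappa\Delta{\bf b}$.
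Hence the spatial mean of $\bf b$ remains $\be$, and $\sigma_0(\{0\})=1$. For $k<a$ we also
have $T_0(k,[0,a))\le\sigma_\bk(\{|\bq|\le2a\})$. This proves the next two claims.

All $\sigma_\bk$ are absolutely continuous with respect to the maximal spectral type of the
translations acting on square integrable functionals of $\bv$. By isotropy, this type
contains a rotation-invariant finite measure $\sigma$. On a sphere $|\bq|={\rm const}>0$,
take the area measure with a continuous weight. Its image under $\bq\mapsto|\bk+\bq|$ has a
density, which is $L^1$-continuous in $\bk\ne0$. Integrate over the spheres, and approximate
$d\sigma_\bk/d\sigma$ in $L^1(\sigma)$ by continuous functions. This gives the last claim,
with $m(k)=\sigma_\bk(\{0\})$.

(b) By the standard energy estimates, $U$ is bounded on each $H^r$, uniformly in $\kappa$.
For $\kappa>0$ it is bounded from any $H^r$ to any $H^{r'}$. By (\ref{mult}) the bounds hold
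for almost all $k$, and by lower semicontinuity for all $k$.

(c) See Appendix A.

(d) For $\kappa=0$ the solution at the point $X_1(\by)$ is
$\nabla X_1(\by)\be\,e^{i\bk\cdot\by}$. Its amplitude is real, so
$|\nabla\bB|^2\ge|\nabla X_1\be|^2\,|(\nabla X_1)^{-T}\bk|^2$. Now average $|\bB|^2$ and
$|\nabla\bB|^2$ by means of (\ref{lum}). $\square$

By (a) and (b), $T_\kappa^nf$ is also continuous in $(k,\kappa,\varepsilon)$ for every $n$.

For $\kappa>0$, (b) shows that the two norms introduced above give the same spectral radius.
It also shows that $T_\kappa$ maps $C[0,\infty]$ into functions vanishing at infinity. The
spectral radius of a positive operator on the continuous functions on a compact set is an
eigenvalue of the adjoint, with a positive eigenmeasure \cite{KR}. Here
$\Lambda_\kappa\ge1$ by (a), so the eigenmeasure $\cE=\Lambda_\kappa^{-1}\cE T_\kappa$ does
not charge infinity. Thus principal modes exist, and by (b) all their moments are finite.

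\section{Limit of small diffusivity}

We now prove Theorem~\ref{main}. Fix $\varepsilon$ for which the flow is non-rigid; the
symbols $T_0$, $\Lambda_0$, $\mu$, $\Phi$, $s_*$ refer to this value. Take any sequence
$(\varepsilon_j,\kappa_j)\to(\varepsilon,0)$ with $\kappa_j>0$. We omit $j$ and write $T$,
$\Lambda$, $\cE$ for the kernel, its spectral radius and a principal mode.

By Lemma~\ref{ker}(a,c,d), $1\le\Lambda\le\sup T1\le\Phi(0)+o(1)$. Passing to a subsequence,
we may assume that $\Lambda\to\Lambda'$. We first show that $\Lambda'\ge\Phi_*$, and that
(\ref{power}) holds with the smaller root of $\Phi(s)=\Lambda'$. Then we show that
$\Lambda'=\Lambda_0$. Since the sequence is arbitrary, this proves the theorem; continuity
in $\varepsilon$ follows by a diagonal argument.

\subsection{Shape of the principal mode}

Put $P=\cE([k_0,2k_0])$ and $h(k)=\min(\bar k/k_0,\,k_0/\bar k)$. The main step is to show
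that distant scales carry at most polynomially more energy than the scale $k_0$. We claim
that there are $N$ and $C$ such that, far enough along the sequence,
\begin{equation}\label{temper}
\int h^N d\cE\le CP .
\end{equation}

{\em Intermediate scales.} Choose $0<\delta<(\ln2)/2$ with
$[-2\delta,2\delta]\subset{\rm supp}\,\mu$, and let $I_l=[e^{l\delta},e^{(l+1)\delta})$. By
(\ref{damp}) and (\ref{wkb1}), for every $R$ there is $c_R>0$ such that
$T(k,I_{l\pm1})\ge c_R$ whenever $k\in I_l$ is large enough and $\kappa k^2\le R^2$. Hence
$\Lambda\cE(I_{l\pm1})\ge c_R\,\cE(I_l)$.

We iterate this inequality, starting from an interval inside $[k_0,2k_0]$. With $R=1$ we
obtain constants $K$ and $N_0$ such that
\begin{equation}\label{harn}
\cE(I_l)\le CP\,h(e^{l\delta})^{-N_0}
\end{equation}
for all $I_l$ that meet $[K,\kappa^{-1/2}]$. For any fixed $R$, a bounded number of further
steps extends (\ref{harn}) up to $R\kappa^{-1/2}$. This changes $C$ but not $N_0$. We take
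$N=N_0+1$.

{\em Large scales.} By Lemma~\ref{lin}, $\Phi(-2)>\Phi(0)>1$. Lemma~\ref{ker}(d) then shows
that, for $k>0$, the normalized second moment of $T_0^n(k,\cdot)$ tends to infinity. Also
$T_0(0,(0,\infty))=\Phi(0)-1>0$. So, for each $k\in[0,K]$, some $T_0^n(k,\cdot)$ charges
$(K,\infty)$.

By continuity and compactness, there are finitely many $n_i$ and non-negative
$f_i\in C_c(K,\infty)$ such that eventually $\sum_iT^{n_i}f_i\ge1$ on $[0,K]$. Integrating
against $\cE$ and using (\ref{harn}), we get
$$
\cE([0,K])\le\sum_i\Lambda^{n_i}\int f_i\,d\cE\le CPk_0^{N_0}.
$$

{\em Resistive scales.} By (\ref{damp}) and (\ref{wkb2}), there is $R$ such that
$T\omega_{-N}\le\omega_{-N}/2$ for $k>R\kappa^{-1/2}$. Elsewhere
$T\omega_{-N}\le C\omega_{-N}$. We integrate against $\cE$ and use $\Lambda\ge1$ and the two
previous steps:
$$
\int_{k>R\kappa^{-1/2}}\bar k^Nd\cE\le C\int_{k\le R\kappa^{-1/2}}\bar k^Nd\cE
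\le CP\,\kappa^{-N/2}\left(\kappa^{-1/2}/k_0\right)^{N_0}.
$$
Thus $\cE((R\kappa^{-1/2},\infty))\le CP(\kappa^{-1/2}/k_0)^{N_0}$. Summing over the three
ranges gives (\ref{temper}). In particular, $P>0$.

Now write $\cE/P$ in the variable $y=\ln(k/k_0)$. By (\ref{temper}), a subsequence converges
vaguely to a Radon measure $\nu$ on $\R$, and $\nu([0,\ln2])\ge1$. Test the equation
$\cE T=\Lambda\cE$ on $f(k)=F(k/k_0)$, with $F\in C_c^\infty(0,\infty)$. By
Lemma~\ref{ker}(b), $|Tf|\le Ch^{N+1}$. So, by (\ref{temper}), large $|y|$ contribute
uniformly little. For bounded $y$ we apply (\ref{wkb1}), where now $\kappa k^2\to0$. The
result is
$$
\nu*\mu=\Lambda'\nu .
$$

We use the theorem of Choquet and Deny \cite{CD}: if the support of a positive measure $\mu$
generates $\R$ as a closed group, then every non-negative Radon solution of this equation
is a mixture of the measures $e^{sy}dy$ with $\int e^{-sy}\mu(dy)=\Lambda'$. Hence
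$\Phi(s)=\Lambda'$ has a real root, that is, $\Lambda'\ge\Phi_*$. If $\Lambda'=\Phi_*$, the
only root is $s_*$.

If $\Lambda'>\Phi_*$, we must exclude the root larger than $s_*$. Take
$f=(k/k_0)^{-s_*}{\bf 1}_{k\ge k_0}$. For $k\ge k_0$, (\ref{wkb2}) gives
$Tf\le(\Phi_*+o(1))f$. For $k<k_0$, Lemma~\ref{ker}(b) gives $Tf\le Ch^N$. Therefore
$$
(\Lambda-\Phi_*-o(1))\int f\,d\cE\le CP .
$$
It follows that $\int_0^\infty e^{-s_*y}\nu(dy)<\infty$, so the larger root does not occur.

In both cases $\nu$ is a multiple of $e^{sy}dy$, with $s$ the smaller root. It has no atoms,
so $\nu([0,\ln2])=1$. This determines $\nu$ and proves (\ref{power}) with this root.

\subsection{Growth rate}

Write $\omega=\omega_{s_*}$ and fix $n$. Iterating (\ref{wkb2}), and using
Lemma~\ref{ker}(b) for the remainders, we obtain
$$
T^n\omega/\omega\le\Phi_*^n+o(1)+C_n\bar k^{-1/2},\qquad
\lim_{k\to\infty}T_0^n\omega/\omega=\Phi_*^n .
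$$
On bounded intervals, $T^n\omega\to T_0^n\omega$ uniformly. Hence
$$
(\Lambda')^n\le\limsup\,\sup_k\,(T^n\omega/\omega)\le\sup_k\,(T_0^n\omega/\omega).
$$
Letting $n\to\infty$ gives $\Lambda'\le\Lambda_0$.

If $\Lambda_0=\Phi_*$, the proof is complete. If $\Lambda_0>\Phi_*$, one has to show that
the faster growth survives weak diffusion. This is done in Appendix B.

\section{Short correlation time}

\subsection{Gaussian $\delta$-correlated flow}

Let $K_L(r)=\langle V_1(0)V_1(r\be_1)\rangle$ and $S=K_L(0)-K_L$. Kazantsev's equation
\cite{Kaz,SBK} for the longitudinal correlator $M(r)$ of the magnetic field is
\begin{equation}\label{kaz}
\partial_tM=r^{-4}\left(r^4(S+2\kappa)M'\right)'+r^{-4}\left(r^4S'\right)'M .
\end{equation}
On radial functions in $\R^5$, the right side is the symmetric operator
$\nabla\cdot(S+2\kappa)\nabla+\Delta S$.

The longitudinal correlator of a solenoidal isotropic field with spectrum $\cE$ is
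$\frac13\int j(kr)\,\cE(dk)$, where $j(r)=3(\sin r-r\cos r)/r^3$. The function $j$ is the
Fourier transform of the uniform probability measure on the unit sphere of $\R^5$. So
realizability of the velocity correlator means that
$$
S(\bx)=\int_{\R^5}\left(1-e^{i\bq\cdot\bx}\right)\vartheta(d\bq),\qquad
\int q^2\,\vartheta(d\bq)=\Gamma,
$$
with $\vartheta$ a finite, {\em positive}, rotation-invariant measure. The Fourier transform
in $\R^5$ turns (\ref{kaz}) into $\partial_t\cE=\cE(L-2\kappa k^2)$, where
\begin{equation}\label{L}
Lf=\int L_qf\ \vartheta(d\bq),\qquad
L_qf(k)=\overline{\tfrac12\left(k^2+q^2+|\bk+\bq|^2\right)f(|\bk+\bq|)}-k^2f(k).
\end{equation}
Here the bar is the average over the directions of $\bq\in\R^5$. Because $\vartheta$ is
positive, it is enough to estimate each $L_q$. The following inequality is the source of
universality.

\begin{lemma}\label{super}
For $\psi(k)=k^{-5/2}$ and all $k,q>0$,
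$$
L_q\psi\le q^2\left(\frac38-\frac1{16}\min\left(1,\frac{q^2}{k^2}\right)\right)\psi .
$$
\end{lemma}

{\em Proof.} By scaling we may take $q=1$. Put $z=\min(k^2,k^{-2})$. For $a<4$, the
spherical means in $\R^5$ are
\begin{equation}\label{mean}
\overline{|\bk+\bq|^{-a}}=\bar k^{-a}\,
{}_2F_1\left(\tfrac a2,\tfrac{a-3}2;\tfrac52;z\right).
\end{equation}
Let $F=\sum a_nz^n$ and $G=\sum b_nz^n$ be these hypergeometric series for $a=5/2$ and
$a=1/2$. Then $a_0=b_0=1$ and $a_1=b_1=-1/8$. For $n\ge2$,
$$
a_n<0,\qquad \frac{b_n}{a_n}=-\frac5{(4n+1)(4n-5)}>-1 .
$$
Hence $F\le1-z/8$ and $F+G\le2-z/4$ on $[0,1]$. For $k\ge1$ we get
$$
\frac{L_1\psi}\psi=\frac{F+G-2}{2z}+\frac F2\le\frac38-\frac z{16}.
$$
For $k\le1$ we have $k^{5/2}\le z\le1$, and so
$$
\frac{L_1\psi}\psi=k^{5/2}\,\frac{(1+z)F+G}2-z
\le k^{5/2}\left(1+\frac{3z}8-\frac{z^2}{16}\right)-z\le\frac5{16}.\qquad\square
$$

{\em Proof of Theorem~\ref{white}.} The integral kernel in (\ref{L}) is non-negative and
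symmetric in $\bk$ and $\bk'=\bk+\bq$. For real radial $f$, we insert the inequality
$$
2f(k)f(k')\le f(k)^2\frac{\psi(k')}{\psi(k)}+f(k')^2\frac{\psi(k)}{\psi(k')}
$$
into the quadratic form of $L$. By Lemma~\ref{super},
$$
\int_{\R^5}fLf\le\int_{\R^5}\frac{L\psi}\psi f^2\le\frac{3\Gamma}8\int_{\R^5}f^2 .
$$
The term $-2\kappa k^2$ only decreases the form. This proves the upper bound.

The lower bound is the classical small-scale calculation. As $r\to0$, we have
$S\sim\Gamma r^2/10$ and $\Delta S\to\Gamma$. Take radial trial functions $M(\bx/\ell)$,
with $M\in C_c^\infty(\R^5)$ and $\sqrt\kappa\ll\ell\ll1$. Their Rayleigh quotients tend to
$$
\Gamma\left(1-\frac1{10}\,\frac{\int r^2|\nabla M|^2}{\int M^2}\right).
$$
The infimum of the last ratio is the sharp Hardy constant $25/4$. This gives $3\Gamma/8$.
$\square$

\subsection{Finite correlation time}

We now prove Theorem~\ref{short}. In this subsection $\kappa=0$, and we write
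$T^\varepsilon$ and $\Phi_\varepsilon$. The operator $L$ is built from
$\bV=\int_0^1\bv\,dt$. Thus $\Gamma>0$, and all moments of $\vartheta$ are finite.

It suffices to find a function $\Psi$, comparable to $\omega_{s_*}$, such that
\begin{equation}\label{goal}
T^\varepsilon\Psi\le\Phi_\varepsilon(s_*)\Psi .
\end{equation}
Indeed, this gives $\Lambda_0\le\Phi_*$, and Theorem~\ref{main} does the rest. The margin in
Lemma~\ref{super} vanishes as $k\to\infty$, so a perturbation that is merely small in norm
could destroy it. We shall need an error term that decays with $k$.

{\em Regularization at $k=0$.} Take a smooth even function $\chi(x)\ge\max(|x|,1/2)$ that
equals $|x|$ for $|x|\ge1$. For $0<r\le1$, put $\psi_s(k)=(r\chi(k/r))^{-s}$. We claim that,
for small $r$,
\begin{equation}\label{strict}
L\psi_{5/2}(k)<\tfrac38\Gamma\,\psi_{5/2}(k)\qquad\mbox{for all }k\ge0 .
\end{equation}
For $k\ge r$ this follows from Lemma~\ref{super}, because $\psi_{5/2}\le\psi$ everywhere,
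with equality at $k$.

For $k\le r$, the ratio $L_q\psi_{5/2}/(q^2\psi_{5/2})$ depends only on $k/r$ and $q/r$. It
tends to zero uniformly as $q/r\to\infty$. It stays bounded as $q/r\to0$, since the terms
linear in $\bq$ average out. By dominated convergence,
$\sup_{k\le r}|L\psi_{5/2}|/\psi_{5/2}\to0$ as $r\to0$. This proves (\ref{strict}), and we
fix such an $r$.

{\em Expansion in $\varepsilon$.} The field $\bw=(\partial_\varepsilon X_1)\circ X_1^{-1}$
is solenoidal, homogeneous and isotropic. It has bounded derivatives in $\bx$ and
$\varepsilon$, and equals $\bV$ at $\varepsilon=0$. We have
$\partial_\varepsilon U=(\nabla\bw-\bw\cdot\nabla)U$, where $\nabla\bw$ is the matrix
$\partial_jw_i$. Hence, for an operator ${\cal P}$,
$$
\partial_\varepsilon(U^*{\cal P}U)
=U^*(\partial_\varepsilon{\cal P}+{\cal D}_\bw{\cal P})U,\qquad
{\cal D}_\bw{\cal P}=[\bw\cdot\nabla,{\cal P}]+(\nabla\bw)^T{\cal P}+{\cal P}\,\nabla\bw .
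$$
The map ${\cal D}_\bw$ preserves the order of a pseudodifferential operator. So all
$\varepsilon$-derivatives of $U^*\psi_s(|\nabla|)U$ are bounded from $H^{-s/2}$ to
$H^{s/2}$. By (\ref{mult}), the function
$$
g(\varepsilon,s,k)=T^\varepsilon\psi_s(k)/\psi_s(k)-\Phi_\varepsilon(s)
$$
has bounded $\varepsilon$-derivatives of each order, uniformly in $k\ge0$,
$|\varepsilon|\le1$ and $2\le s\le3$.

Consider the derivatives at $\varepsilon=0$. Terms linear in $\bw$ or in
$\partial_\varepsilon\bw$ have zero mean, by homogeneity and isotropy. The remaining
second-order term is $\frac12\langle{\cal D}_\bV^2\rangle$. This is the generator of
quadratic forms in the $\delta$-correlated (Stratonovich) flow with the covariance of $\bV$,
that is, $L$. Thus
$$
T^\varepsilon\psi_s=\psi_s+\varepsilon^2L\psi_s+O(\varepsilon^3)\psi_s .
$$

On the other hand, (\ref{wkb2}) gives $|g|\le C\bar k^{-1/2}$. Interpolation between this
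bound and the bound on $\partial_\varepsilon^3g$ gives
$|\partial_\varepsilon g|+|\partial^2_\varepsilon g|\le C\bar k^{-1/6}$. So the first two
Taylor coefficients of $\Phi_\varepsilon(s)$ are the limits, as $k\to\infty$, of those of
$T^\varepsilon\psi_s/\psi_s$. Expanding (\ref{L}) to second order in $q/k$ by means of
(\ref{mean}), we obtain
\begin{equation}\label{exp}
\Phi_\varepsilon(s)=1+\varepsilon^2\Gamma\left(\frac38+\frac{(s-5/2)^2}{10}\right)
+O(\varepsilon^3),\qquad |g|\le C\varepsilon^2\bar k^{-1/6}.
\end{equation}
In particular, the flow is non-rigid for small $\varepsilon>0$, and $s_*\to5/2$ by
convexity. Moreover, locally uniformly in $k$,
\begin{equation}\label{g2}
\varepsilon^{-2}g(\varepsilon,s_*,k)\ \to\
g_2(k)=L\psi_{5/2}/\psi_{5/2}-\tfrac38\Gamma .
\end{equation}
The function $g_2$ is continuous, and it is negative by (\ref{strict}).

{\em Correction at large $k$.} Put $s_1=s_*+1/12$ and $\Psi=\psi_{s_*}-\beta\psi_{s_1}$,
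with $\beta>0$ to be chosen. Then
\begin{equation}\label{corr}
(T^\varepsilon-\Phi_\varepsilon(s_*))\Psi=g(\varepsilon,s_*,k)\,\psi_{s_*}
-\beta\left[g(\varepsilon,s_1,k)+\Phi_\varepsilon(s_1)-\Phi_\varepsilon(s_*)\right]\psi_{s_1}.
\end{equation}
By (\ref{exp}), the bracket is $O(\varepsilon^2)$ for all $k$. It is at least
$c\varepsilon^2$ for $k\ge K_1$, where $c>0$ and $K_1\ge1$ do not depend on the small
parameter $\varepsilon$. Hence the right side of (\ref{corr}), divided by
$\varepsilon^2\psi_{s_*}$, is at most
$$
\varepsilon^{-2}g(\varepsilon,s_*,k)+C\beta\quad(k\le K_1),\qquad
\varepsilon^{-2}g(\varepsilon,s_*,k)-c\beta k^{-1/12}\quad(k\ge K_1).
$$
Choose $\beta$ so small that $C\beta<\min_{k\le K_1}|g_2|$ and $\Psi\ge\psi_{s_*}/2$. By
(\ref{exp}), the second expression is negative beyond some $K_2\ge K_1$ that does not depend
on $\varepsilon$. By (\ref{g2}), both are negative for $k\le K_2$ once $\varepsilon$ is
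small. This proves (\ref{goal}) and Theorem~\ref{short}.

\section{Long correlation time}

To prove Theorem~\ref{long}, shift and rotate the lattice $3\mathbb{Z}^3$ uniformly at
random, and denote its points by $\bx_j$. Attach to them independent uniform unit vectors
$\ba_j$. Fix a non-zero $\Omega\in C_c^\infty(0,1)$, and put
$$
\bv(t,\bx)=\sum_j\Omega(|\bx-\bx_j|)\ \ba_j\times(\bx-\bx_j).
$$
This field defines a renewing flow. It is reversible, because $-\ba_j$ has the law of
$\ba_j$.

\subsection{Lagrangian stretching}

In a vortex centered at the origin, $X_1(\bx)=\bO\bx$, where $\bO$ is the rotation about
$\ba$ through the angle $\varepsilon\Omega(r)$, $r=|\bx|$. Thus
\begin{equation}\label{shear}
\nabla X_1=\bO\left({\bf 1}+\varepsilon\Omega'(r)\,(\ba\times\bx)\otimes\bx/r\right).
\end{equation}
The second factor is a simple shear, so the flow is non-rigid for all $\varepsilon>0$. The
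singular values are $\sigma_1,1,1/\sigma_1$, with $\sigma_1\le C\varepsilon$ for
$\varepsilon\ge1$.

We have $|\bQ\be_1|\le\sigma_1$ and $|\bQ^{-T}\be_3|\ge\sigma_1\xi$. Here $\xi$ is the
absolute cosine of the angle between $\be_3$ and a singular direction, and by isotropy it is
uniform on $[0,1]$ given $\sigma_1$. Therefore
\begin{equation}\label{upper}
\Phi(s)\le\frac{(C\varepsilon)^{2-s}}{1-s},\qquad0\le s<1 .
\end{equation}
The choice $s=1-1/\ln\varepsilon$ gives $\Phi_*\le C\varepsilon\ln\varepsilon$. The choice
$s=0$ gives $\Lambda_0\le C\varepsilon^2$.

\subsection{Amplification at the scale of the vortices}

Let $\bB_0=\be\,e^{i\bk\cdot\bx}$ with $k\le1$. The vortex at the origin changes this field
by a field $\zeta_\ba$ supported in the unit ball. Given the lattice, the changes in
different balls are independent. Their fluctuations about the conditional mean therefore
contribute an incoherent part to the spectral measure, and
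\begin{equation}\label{incoh}
T_0(k,[0,1])\ge(6\pi)^{-3}\int_{|\bk'|\le1}
{\rm Var}_\ba\,\hat\zeta_\ba(\bk')\,d\bk' .
\end{equation}
By (\ref{shear}),
$$
\varepsilon^{-1}\hat\zeta_\ba(\bk')=\int\Omega'(r)\,\frac{\bx\cdot\bB_0(\bx)}r\,
(\ba\times\bO\bx)\,e^{-i\bk'\cdot\bO\bx}\,d\bx+O(\varepsilon^{-1}).
$$

Expand the integrand in a Fourier series in the rotation angle, and apply the
Riemann--Lebesgue lemma on the set where $\Omega'\ne0$. As $\varepsilon\to\infty$, only the
average over the angle survives. So the limit is the Fourier transform of
$$
{\bf f}_\ba(\bx)=\Omega'(r)\,\left[\bx\cdot\bB_0/r\right]_\ba\ \ba\times\bx ,
$$
where $[\,\cdot\,]_\ba$ is the average over rotations about $\ba$. By equicontinuity, the
convergence is uniform in $\ba$ and in $|\bk|,|\bk'|\le1$. This limit is the toroidal field
wound up from the axisymmetric part of the seed. Its length scale does not decrease as
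$\varepsilon$ grows.

Since ${\bf f}_{-\ba}=-{\bf f}_\ba$, the mean of ${\bf f}_\ba$ is zero. For $\ba=\be$, the
real part of the square bracket is $(\bx\cdot\be/r)[\cos\bk\cdot\bx]_\ba$, and
$\cos\bk\cdot\bx>0$ in the unit ball. Hence ${\bf f}_\ba\ne0$ for $\ba$ near $\be$. Its
Fourier transform is entire, so it cannot vanish throughout $|\bk'|\le1$.

Thus $\int_{|\bk'|\le1}\langle|\hat{\bf f}_\ba|^2\rangle d\bk'$ is a positive continuous
function of $k\in[0,1]$. By (\ref{incoh}), for large $\varepsilon$,
$$
T_0(k,[0,1])\ge c\varepsilon^2\qquad\mbox{for all }k\in[0,1].
$$
Iteration gives $\Lambda_0\ge c\varepsilon^2$.

Finally, $\Phi(s_0)=\Lambda_0\ge c\varepsilon^2$, and $\Phi$ decreases on $[0,s_*]$. So
(\ref{upper}) gives first $s_0<1/2$, and then $\varepsilon^{s_0}\le C$. This proves the
three estimates of Theorem~\ref{long}. By Theorem~\ref{main}, $s_0$ is continuous in
$\varepsilon$. By Theorem~\ref{short}, $s_0=5/2$ for small $\varepsilon$. Hence $s_0$ takes
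every value in $(0,5/2]$.

\section{Conclusion}

For every non-rigid renewing flow considered here, the spectral exponent $\alpha=s_0-1$ and
the limiting growth rate satisfy the exact relation
$$
\lim_{\kappa\to0}\gamma_\kappa=w(2,0,\alpha+1).
$$
The linear approximation adds to it the assumption that the right side is at its minimum.
Under the hypothesis of Theorem~\ref{short}, this assumption is exactly true on a whole
interval of Kubo numbers. The reason is the inequality of Lemma~\ref{super}, which uses the
positivity of the velocity spectrum.

The assumption does not follow from isotropy and reversibility. In the vortex flow, the true
growth rate is asymptotically at least twice the predicted one. The exponent $\alpha$ equals
$3/2$ for small $\varepsilon$ and tends to $-1$ for large $\varepsilon$, so it is not an
analytic function of the Kubo number.

Our results concern the mean energy and the principal mode. We have not treated helical
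flows, flows whose memory decays without renewal, or the approach of a given seed to the
principal mode.

\section*{Appendix A: Short waves}

We prove Lemma~\ref{ker}(c). Write $\bQ_t(\by)=\nabla X_t(\by)$, and define
$$
\phi(t,X_t(\by))=\bk\cdot\by,\qquad
{\bf A}(t,X_t(\by))=\bQ_t(\by)\be\,
\exp\left(-\kappa\int_0^t|\bQ_\tau^{-T}(\by)\bk|^2d\tau\right).
$$
Then $\nabla\phi=\bQ_t^{-T}\bk$. The field ${\bf A}e^{i\phi}$ has the right initial value,
and satisfies the evolution equation in (\ref{ind}) up to the residual
$$
-\kappa\left(\Delta{\bf A}+2i\nabla\phi\cdot\nabla{\bf A}+i{\bf A}\,\Delta\phi\right)e^{i\phi}.
$$
The first two derivatives of $\phi$ are $O(k)$. The field $\bf A$ and its first two
derivatives are bounded by $Ce^{-c\kappa k^2t}$. So the residual is at most
$C\kappa k\,e^{-c\kappa k^2t}$, and its time integral is at most $C/k$ for every $\kappa$.
By the maximum principle,
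$$
\bB={\bf A}e^{i\phi}+O(1/k)
$$
uniformly in $\bx$. Together with (\ref{lum}), this gives (\ref{wkb1}) for $F\equiv1$.

For $F\in C_c^\infty(0,\infty)$, the operator $F(|\nabla|/k)$ is convolution with a Schwartz
kernel of width $1/k$. Taylor expansion of $\phi$ and $\bf A$ under the convolution gives
$$
F(|\nabla|/k)\bB=F(|\nabla\phi|/k)\,{\bf A}e^{i\phi}+O(1/k).
$$
Multiplying by $\bB^*$ and averaging with the help of (\ref{lum}), we obtain (\ref{wkb1}).

To get (\ref{wkb2}), choose $F\in C_c^\infty(0,\infty)$ with $0\le F\le1$ and $F(e^y)=1$ on
the support of $\mu$. The part of $T_\kappa\omega_s$ that carries the factor $F(k'/k)$ is
given by (\ref{wkb1}). The measure $(1-F(k'/k))T_\kappa(k,dk')$ has mass $O(1/k)$, again by
(\ref{wkb1}). By the Cauchy--Schwarz inequality and Lemma~\ref{ker}(b), its contribution is
at most
$$
Ck^{-1/2}\left(T_\kappa\omega_{2s}(k)\right)^{1/2}\le Ck^{-s-1/2}.
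$$
The same argument applies after a bounded change of $\omega_s$ on $[0,1]$.

\section*{Appendix B: Persistence of growth at the flow scale}

We complete the proof of Theorem~\ref{main} by showing that $\Lambda'\ge\Lambda_0$. We
restore the index $j$, and write $m_j,p_j$ and $m_0,p_0$ for the functions of
Lemma~\ref{ker}(a).

We already know that $\Lambda'\ge\Phi_*>1$. Also $\Lambda'\ge\sup_{k>0}m_0(k)$, because
$T_j^n1\ge m_j^n$. Suppose that
$$
\Lambda'<\lambda_1<\lambda<\lambda_2<\Lambda_0 .
$$

{\em A compact part of $T_0$.} Put $\tilde\omega=\omega_{s_*}+A\,{\bf 1}_{[0,a)}$. By
Lemma~\ref{ker}(a), if $a$ is small and then $A$ is large, we have
$T_0\tilde\omega\le\lambda_1\tilde\omega$ on $[0,a)$. By (\ref{wkb2}), the same inequality
holds on $(K,\infty)$ for some large $K$. Let $I=[a,K]$.

We work with Borel functions and the norm $\sup|f|/\tilde\omega$, which is equivalent to the
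one defining $\Lambda_0$. Split
$$
T_0={\cal C}+{\cal R},\qquad{\cal C}(k,dk')={\bf 1}_I(k)\,p_0(k,k')\,dk'.
$$
Both parts are positive, and $\|{\cal R}\|\le\lambda_1$. The map $k\mapsto p_0(k,\cdot)$ is
continuous from $I$ to $L^1$. So $\cal C$ is compact, by the Arzel\`a--Ascoli theorem. Hence
the positive operator ${\cal G}(\lambda)={\cal C}(\lambda-{\cal R})^{-1}$ is compact.

We claim that its spectral radius exceeds $1$. If the spectral radius of
${\cal G}(\lambda_2)$ were less than $1$, then
$\lambda_2-T_0=(1-{\cal G}(\lambda_2))(\lambda_2-{\cal R})$ would have a positive inverse.
The function $f=(\lambda_2-T_0)^{-1}\tilde\omega$ would be comparable to $\tilde\omega$ and
would satisfy $T_0f\le\lambda_2f$. This contradicts $\lambda_2<\Lambda_0$. The Neumann series
gives ${\cal G}(\lambda)\ge(\lambda_2/\lambda)\,{\cal G}(\lambda_2)$, and the claim follows.

{\em Approximation from below.} Define ${\cal C}_j$ and ${\cal R}_j$ as $\cal C$ and
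$\cal R$, with $\min(m_j,m_0)$ and $\min(p_j,p_0)$ in place of $m_0$ and $p_0$. Set
${\cal R}_j(0,\cdot)=0$. Then
$$
{\cal C}_j\le{\cal C},\qquad{\cal R}_j\le{\cal R},\qquad{\cal C}_j+{\cal R}_j\le T_j .
$$
By Lemma~\ref{ker}(a), ${\cal C}_j\to{\cal C}$ in norm. For each $k>0$,
${\cal R}_j(k,\cdot)\to{\cal R}(k,\cdot)$ in total variation, and these measures do not
charge $0$. So $(\lambda-{\cal R}_j)^{-1}\tilde\omega\to(\lambda-{\cal R})^{-1}\tilde\omega$
boundedly and pointwise on $(0,\infty)$.

The family $\{p_0(k,\cdot):k\in I\}$ is compact in $L^1$, so $\cal C$ turns this into uniform
convergence. Thus the operators
${\cal G}_j={\cal C}_j(\lambda-{\cal R}_j)^{-1}\le{\cal G}(\lambda)$ satisfy
$$
\|{\cal G}(\lambda)-{\cal G}_j\|=\|({\cal G}(\lambda)-{\cal G}_j)\tilde\omega\|\to0 .
$$
The spectral radius is continuous at compact operators. Hence that of ${\cal G}_j$ exceeds
$1$ for large $j$.

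On the other hand, $\Lambda_j<\lambda$ for large $j$. Rearranging a series of positive
kernels, we get
$$
\frac1\lambda\sum_{n\ge0}{\cal G}_j^n\le\sum_{n\ge0}(\lambda-{\cal R}_j)^{-1}{\cal G}_j^n
=\sum_{n\ge0}\lambda^{-n-1}({\cal C}_j+{\cal R}_j)^n\le(\lambda-T_j)^{-1}.
$$
So the powers of ${\cal G}_j$ are bounded, which is a contradiction. Therefore
$\Lambda'=\Lambda_0$.

\end{document}
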